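# Quantile-based MANOVA near singularity: Exact limits for inferring within-subject contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based MANOVA tests linear hypotheses about marginal quantiles and is designed to tolerate singular covariance matrices. We determine how far its guarantees extend to within-subject contrasts of almost perfectly correlated measurements. Our example is equicorrelated normal data with unit variances and correlation $\rho_n\to1$ in a fixed factorial design.

Suppose first that $n^2(1-\rho_n)\ge(\log n)^8$. The estimated contrasts are then asymptotically normal, but the bootstrap is consistent if and only if $n(1-\rho_n)\to\infty$. For $n(1-\rho_n)\to0$ we find the exact asymptotic power envelope of all tests that keep level $\alpha$ in the nonparametric model. For paired quantiles that differ by $h$ standard errors it equals $\min\{1,\alpha/\Phi(\lambda_n-h)\}$, where $\lambda_n^2=-\log\{n(1-\rho_n)\}$. Hence every valid test misses some effects of a diverging number of standard errors. For $n^2(1-\rho_n)=o(\log^2n)$, including $\rho_n=1$, the detection boundary has order $(\log n)/n$, and we find its constant. A sign-based test with finite-sample level control attains both boundaries to first order.

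**Keywords:** Bootstrap Inconsistency; Factorial Designs; Marginal Quantiles; Power Envelope; Repeated Measures; Singular Covariance

## 1 Introduction

In medicine and psychology, the same quantity is often measured several times on each subject. Differences between subjects may then be far larger than changes within a subject, so that the measurements are highly correlated. The questions of interest concern the small changes, for example a time effect or a group-by-time interaction.

Baumeister, Ditzhaus and Pauly (2022) proposed QMANOVA for testing arbitrary contrasts of marginal quantiles. It extends the univariate method of Ditzhaus et al. (2021) and combines the central limit theorem of Babu and Rao (1988) with a group-wise bootstrap. Their recommended statistic is the modified ANOVA-type statistic (MATS) of Friedrich and Pauly (2018), which needs no invertible covariance matrix. Their theory treats a fixed distribution. It leaves open whether this or any other test can be valid and retain the power suggested by the normal approximation when the covariance matrix is close to singular.

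For within-subject contrasts, no test can. Using equicorrelated normal data, we obtain

i) the exact asymptotic power envelope of all valid tests near singularity,

ii) the sharp detection boundary at singularity,

iii) one distribution-free test that attains both boundaries to first order, and

iv) the exact threshold for consistency of the bootstrap.

Bootstrap comparisons of paired quantiles were studied by simulation in Wilcox and Erceg-Hurn (2012). Jiang et al. (2020) showed that standard bootstraps fail for quantile effects in matched-pair experiments, but there the cause is the treatment assignment. We know of no earlier power envelope or bootstrap threshold for the present regime.

Our tools have well-known origins. The lower bound uses the truncated second-moment method for a signal at an unknown location. Likelihood ratios with a constant limit below one are familiar from that problem (Ingster and Suslina, 2003). Our test projects a confidence region built from the statistic of McNemar (1947), following the intersection-union principle (Berger, 1982). Chernozhukov et al. (2009) project sign-based regions in quantile regression.

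Section 2 introduces the model, Section 3 states the results, and Section 4 evaluates them in three examples. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Motivation and Set-Up

We observe independent vectors $X_{ij}\sim\mathbb P_i$ in $\mathbb R^d$, for $i\le k$ and $j\le n_i$. The numbers $k\ge1$, $d\ge2$ and $p,\alpha\in(0,1)$ are fixed. Limits refer to $n=\sum_in_i\to\infty$, and the following holds throughout.

**Assumption 1.** $n_i/n\to\kappa_i>0$ for every $i$.

Let $q_i$ be the vector of marginal $p$-quantiles of $\mathbb P_i$. Write $q=(q_1',\dots,q_k')'$, and let $\hat q$ be its empirical version. We test
$$\mathcal H_0:Hq=0,\qquad\text{where } H\ne0\text{ is fixed and }H(I_k\otimes\mathbf 1_d)=0 .$$
Such an $H$ is a *within-subject contrast*. With $P_d=I_d-\mathbf 1_d\mathbf 1_d'/d$, examples are the time effect $\mathbf 1_k'\otimes P_d$ and the interaction $P_k\otimes P_d$. Put $T=H'(HH')^+H$.

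Power is evaluated under the normal model
$$X_{ij}\sim N_d\big(\mu_i,\ \rho_n\mathbf 1_d\mathbf 1_d'+(1-\rho_n)I_d\big),\tag{1}$$
with expectation $E_\mu$. Here $Hq=H\mu$. Define
$$\sigma=\sqrt{1-\rho_n},\qquad f=\Phi'(\Phi^{-1}(p)),\qquad s_i^2=\frac{\sigma}{\sqrt\pi fn_i}.$$
Under Assumption 2 below, $s_i$ is the asymptotic standard error of any within-subject contrast of unit length in group $i$; see Theorem 6.

The level is required over one of three classes of distributions $(\mathbb P_1,\dots,\mathbb P_k)$:

- $\mathcal C$: all marginal distribution functions are continuous.
- $\mathcal R$: all marginals have densities that are continuous and positive near their $p$-quantiles. This is the regularity condition of QMANOVA.
- $\mathcal N_{n,\eta}$, for fixed $\eta\in(0,1)$: each $\mathbb P_i$ has a $C^\infty$ density $g_i$ with respect to some law (1), and $|g_i-1|\le\eta$ everywhere.

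For $\rho_n<1$ we have $\mathcal N_{n,\eta}\subset\mathcal R\subset\mathcal C$. The *size* of a possibly randomized test $\varphi$ over a class $\mathcal M$ is the supremum of its rejection probabilities over the members of $\mathcal M$ that satisfy $\mathcal H_0$. The *power envelope* is
$$\beta_n(\mu;\mathcal M)=\sup\{E_\mu\varphi:\ \varphi\text{ has size at most }\alpha\text{ over }\mathcal M\}.$$

Informally, the difficulty is the following. A within-subject contrast is determined by the subjects within distance about $\sigma$ of the quantile. The position of the quantile is known only up to $n^{-1/2}$. If $n\sigma^2\to0$, there are about $1/(\sqrt n\sigma)$ separate candidate positions, and the null hypothesis constrains only one of them.

## 3 Statistical Methods and Their Limits

### 3.1 The Power Envelope

**Assumption 2.** $\rho_n\to1$ and $n^2(1-\rho_n)\ge(\log n)^8$ for all large $n$.

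When $n(1-\rho_n)\to0$, put
$$\lambda=\lambda_n=\sqrt{\log\frac1{n(1-\rho_n)}},\qquad B_n(\mu)=\max_{v:\,H(\mu+v)=0}\ \prod_{i=1}^k\Phi\Big(\lambda-\frac{\|v_i\|}{s_i}\Big),$$
where $v=(v_1',\dots,v_k')'$.

**Theorem 3.** *Let Assumption 2 hold and let $n(1-\rho_n)\to0$.*

*i) Uniformly over all $\mu$ and all tests $\varphi$, the size of $\varphi$ over $\mathcal N_{n,\eta}$ is at least $B_n(\mu)E_\mu\varphi-o(1)$.*

*ii) For each of the classes $\mathcal M=\mathcal N_{n,\eta},\mathcal R,\mathcal C$,*
$$\sup_\mu\Big|\beta_n(\mu;\mathcal M)-\min\Big\{1,\frac{\alpha}{B_n(\mu)}\Big\}\Big|\longrightarrow0 .$$

Protection against an arbitrarily small relative perturbation of the normal density thus costs as much power as protection against all continuous distributions.

To read off the detection boundary, let
$$\Delta_n(\mu)=\min_{v:\,H(\mu+v)=0}\ \max_i\frac{\|v_i\|}{s_i}.$$
Then $\Phi(\lambda-\Delta_n)^k\le B_n\le\Phi(\lambda-\Delta_n)$. The envelope tends to $\alpha$ if $\lambda-\Delta_n\to\infty$. It tends to one if $\Delta_n\ge\lambda+\Phi^{-1}(1-\alpha)$.

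### 3.2 Construction of a Test

The tests that attain the envelope in our proof depend on $\mu$ and $\rho_n$. The following test depends on neither. For a given group $i$ and $x\in\mathbb R^d$, let
$$N_\ell(x)=\#\{j:X_{ij\ell}\le x_\ell\},\qquad N_{\ell r}(x)=\#\{j:X_{ij\ell}\le x_\ell,\ X_{ijr}>x_r\},$$
$$R_i(c)=\Big\{x:\ |N_\ell(x)-n_ip|\le c\sqrt{n_i}\ \text{ and }\ \sqrt{N_{\ell r}(x)}-\sqrt{N_{r\ell}(x)}\le c\ \text{ for all }\ell\ne r\Big\}.$$
Set $c_\alpha=\sqrt{2\log\{kd(d+1)/\alpha\}}$. The test $\psi_n$ rejects if no $x\in\prod_iR_i(c_\alpha)$ satisfies $Hx=0$.

**Proposition 4.** *For all sample sizes, $\psi_n$ has size at most $\alpha$ over $\mathcal C$. Under the conditions of Theorem 3, $E_{\mu_n}\psi_n\to1$ whenever $\Delta_n(\mu_n)\ge\lambda+c_\alpha\sqrt d+1$.*

So $\psi_n$ attains the diverging boundary $\lambda$ up to an additive constant.

### 3.3 The Singular Case

At $\rho_n=1$ every estimated within-subject contrast has variance zero. The detection boundary is nevertheless positive. Write $\operatorname{rg}(x)=\max_\ell x_\ell-\min_\ell x_\ell$ and
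$$\Delta_n^\circ(\mu)=\min_{v:\,H(\mu+v)=0}\ \max_i\frac{2fn_i\operatorname{rg}(v_i)}{\log n}.$$

**Theorem 5.** *Let $n^2(1-\rho_n)=o(\log^2n)$, where $\rho_n=1$ is allowed.*

*i) If $\limsup\Delta_n^\circ(\mu_n)<1$, then $\beta_n(\mu_n;\mathcal R)\to\alpha$.*

*ii) If $\liminf\Delta_n^\circ(\mu_n)>1$, then $E_{\mu_n}\psi_n\to1$.*

### 3.4 Bootstrapping the MATS

A star denotes a quantity computed after resampling subjects with replacement within each group. The recommended QMANOVA test $\varphi_n^*$ rejects if
$$S_n=n(T\hat q)'(T\hat\Sigma_0T)^+T\hat q$$
exceeds the conditional $(1-\alpha)$-quantile of
$$S_n^*=n\{T(\hat q^*-\hat q)\}'(T\hat\Sigma_0^*T)^+T(\hat q^*-\hat q).$$
Here $\hat\Sigma_0$ is diagonal with entries $nE^*(\hat q^*_{i\ell}-\hat q_{i\ell})^2$. Let $\bar s^2=\sigma/(\sqrt\pi fn)$ and $G\sim N(0,\bigoplus_i\kappa_i^{-1}I_d)$. Convergence of conditional laws means weak convergence in probability, given the data.

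**Theorem 6.** *Consider model (1) under Assumption 2, with arbitrary means $\mu_n$.*

*i) $T(\hat q-q)/\bar s$ converges in distribution to $TG$.*

*ii) The conditional law of $T(\hat q^*-\hat q)/\bar s$ converges to that of $TG$ if and only if $n(1-\rho_n)\to\infty$. In that case $E_{\mu_n}\varphi_n^*\to\alpha$ whenever $H\mu_n=0$.*

*iii) Let $n(1-\rho_n)\to0$. Then the conditional law of $T(\hat q^*-q)/\bar s$ converges to that of $\sqrt2\,TG$. If $\alpha<1/2$ and $H\mu_n=0$, then $E_{\mu_n}\varphi_n^*\to0$. Nevertheless, the size of $\varphi_n^*$ over $\mathcal N_{n,\eta}$ tends to one.*

In iii), the bootstrap contrasts are centred at the true contrasts rather than at their estimates. The bootstrap therefore fails although the estimator is asymptotically normal. For linear statistics these two properties essentially coincide (Mammen, 1992).

## 4 Illustrative Examples

**Paired quantiles.** Let $k=1$ and $d=2$, and let $h=|\mu_{12}-\mu_{11}|/(\sqrt2s_1)$ be the effect in standard errors. The normal approximation suggests power close to one for large fixed $h$. Under the conditions of Theorem 3, the best valid test has power
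$$\min\{1,\alpha/\Phi(\lambda-h)\}+o(1).$$
This tends to $\alpha$ at $h=0.99\lambda$, to $\min\{1,2\alpha\}$ at $h=\lambda$, and to one at $h=\lambda+\Phi^{-1}(1-\alpha)$.

**Pre-post interaction.** Let $k=d=2$, $H=(1,-1,-1,1)$ and $\delta=H\mu$. Then $\Delta_n=|\delta|/\{\sqrt2(s_1+s_2)\}$. The boundary is thus governed by the sum of the two groups' standard errors, rather than by the root of their sum of squares. In a balanced design, an effect of $h$ standard errors gives $B_n=\Phi(\lambda-h/\sqrt2)^2$, by log-concavity of $\Phi$.

**Identical changes.** Suppose the baseline is standard normal and every subject changes by exactly $\delta$. By Theorem 5, the boundary for detecting a change in the median is $|\delta|=\sqrt{\pi/2}\,(\log n)/n$, although $\delta$ is observed without error.

## 5 Conclusion and Outlook

In the range of Theorem 3, no choice of statistic, covariance estimator or resampling scheme gives both uniform validity and the power suggested by asymptotic normality. The critical quantity $n(1-\rho)$ equals one already for $n=50$ and $\rho=0.98$.

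Some uniform smoothness can be imposed without changing this conclusion. If $1-\rho_n=n^{-c}$ with $1<c<2$, the perturbations in Lemma 7 have $\gamma$-Hölder norm $O(\lambda^{1+3\gamma}n^{-1/2}\sigma^{-1/2-\gamma})$. This tends to zero for $0<\gamma<1/c-1/2$. In contrast, the null laws behind Theorem 5 have very small densities at their quantiles, which $\mathcal R$ permits.

Our results concern sequences of distributions and within-subject contrasts. They do not contradict fixed-distribution limit theory, and they do not apply to the between-group hypotheses simulated by Baumeister et al. (2022). We have not determined the envelope when $n(1-\rho_n)$ has a positive finite limit, nor in the logarithmic window between Theorems 3 and 5.

## References

Babu, G. J. and Rao, C. R. (1988). Joint asymptotic distribution of marginal quantiles and quantile functions in samples from a multivariate population. *J. Multivariate Anal.* 27, 15–23.

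Baumeister, M., Ditzhaus, M. and Pauly, M. (2022). Quantile-based MANOVA: A new tool for inferring multivariate data in factorial designs. arXiv:2211.15484.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24, 295–300.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32, 1145–1165.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* 152, 93–103.

Ditzhaus, M., Fried, R. and Pauly, M. (2021). QANOVA: quantile-based permutation methods for general factorial designs. *TEST* 30, 960–979.

Friedrich, S. and Pauly, M. (2018). MATS: Inference for potentially singular and heteroscedastic MANOVA. *J. Multivariate Anal.* 165, 166–179.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

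Jiang, L., Liu, X., Phillips, P. C. B. and Zhang, Y. (2020). Bootstrap inference for quantile treatment effects in randomized experiments with matched pairs. arXiv:2005.11967.

Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* 93, 439–455.

McNemar, Q. (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika* 12, 153–157.

Wilcox, R. R. and Erceg-Hurn, D. M. (2012). Comparing two dependent groups via quantiles. *J. Appl. Stat.* 39, 2655–2664.

## Appendix A: Mathematical Foundation

Fix one group and drop its index. Write $m=n_i$, $s=s_i$, $\mathbf 1=\mathbf 1_d$ and $\tau=mfs$, so that
$$\tau^2=mf\sigma/\sqrt\pi,\qquad s=\sigma/(\sqrt\pi\,\tau).$$
Let $Y(x)=(1\{X_\ell\le x_\ell\})_{\ell\le d}$ and $N(x)=(N_\ell(x))_{\ell\le d}$. Let $p_{\ell r}(x)$ be the probability of $\{X_\ell\le x_\ell,X_r>x_r\}$.

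**Two facts for arbitrary laws.** For $b\perp\mathbf 1$, expanding $(b'Y)\,b'(\mathbf 1-Y)=-(b'Y)^2$ gives
$$E(b'Y(x))^2=-\sum_{\ell\ne r}b_\ell b_r\,p_{\ell r}(x),\qquad\text{while}\quad-\sum_{\ell\ne r}b_\ell b_r=\|b\|^2.\tag{2}$$

Next let $Q$ have continuous marginals and quantile vector $x$. Then $p_{\ell r}(x)=p_{r\ell}(x)$. Given $N_{\ell r}+N_{r\ell}$, the count $N_{\ell r}$ is therefore binomial with success probability $1/2$. Hoeffding's inequality and the bound $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$ yield
$$Q^m(x\notin R(c))\le2de^{-2c^2}+d(d-1)e^{-c^2/2}\le d(d+1)e^{-c^2/2}.\tag{3}$$

**The normal law.** Translate the data so that the law $P$ in (1) has quantile vector zero. Then
$$X=\xi\mathbf 1+\sigma\varepsilon,\qquad\xi\sim N(-\Phi^{-1}(p),1-\sigma^2),\quad\varepsilon\sim N_d(0,I_d),$$
with $\xi$ and $\varepsilon$ independent. The density of $\xi$ at $y$ is $f+O(|y|+\sigma^2)$. Put $\delta=x_\ell-x_r$ and let $Z$ be standard normal. Integrating this density over $(x_r-\sigma\varepsilon_r,\,x_\ell-\sigma\varepsilon_\ell]$ gives
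$$p_{\ell r}(x)=fE(\delta+\sqrt2\sigma Z)_++O\big((\|x\|+\sigma)(\delta_++\sigma)\big).\tag{4}$$

For the rest of Appendix A, assume the conditions of Theorem 3 and put $\omega=\sigma/\lambda^3$. Then
$$\lambda\to\infty,\qquad\lambda^2\le\log n,\qquad\tau\gtrsim\lambda^4,\qquad\lambda s=O(\omega),\qquad\sigma e^{\lambda^2/2}=n^{-1/2}.$$
Suppose $\|x\|=O(\lambda/\sqrt n)$ and $\operatorname{rg}(x)=O(\lambda s)$. Equations (2) and (4) and the mean value theorem give, uniformly in such $x$,
$$\begin{gathered}mp_{\ell r}(x)=\tau^2\{1+O(\lambda^{-3})\},\qquad m\operatorname{Cov}(P_dY(x))=\tau^2\{P_d+O(\lambda^{-3})\},\\ (m/\tau)P_dEY(x)=P_dx/s+O(\lambda^{-2}).\end{gathered}\tag{5}$$

**Lemma 7.** *Let $v=v_n\perp\mathbf 1$ and $h=\|v\|/s$, and suppose $\lambda-h\to y\in(-\infty,\infty]$. There are $C^\infty$ probability densities $g_1,\dots,g_M$ with respect to $P$ such that $\max_a\|g_a-1\|_\infty\to0$, each $g_aP$ has its quantile vector in $v+\mathbb R\mathbf 1$, and*
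$$E\Big(\Phi(y)-\frac1M\sum_{a=1}^M\prod_{j=1}^mg_a(X_j)\Big)_+\longrightarrow0 .$$

*Proof.* Note that $h=O(\lambda)$. Put
$$u=v/s,\qquad M=\lfloor e^{\lambda^2/2}/\lambda^3\rfloor,\qquad t_a=a\lambda^2\sigma\le\frac1{\lambda\sqrt n},\qquad x_a=t_a\mathbf 1+v .$$
Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,-1]$ and one on $[1,\infty)$. Let $Y_a=Y(x_a)$, and let $\tilde Y_a$ have entries $\chi((x_{a\ell}-X_\ell)/\omega)$. Define
$$V_a=\tilde Y_a-E\tilde Y_a,\qquad\zeta_a=-u'V_a/\tau .$$
All estimates below are uniform in $a$ and in $a'\ne a$.

*Step 1: moments.* Since $P(\tilde Y_a\ne Y_a)=O(\omega)$, the matrices $\Gamma=\operatorname{Cov}(Y_a)$, $\tilde\Gamma=E(Y_aV_a')$ and $\operatorname{Cov}(V_a)$ differ by $O(\omega)$.

Let $W=1+\|\varepsilon\|_\infty$. For large $n$, $u'\tilde Y_a$ vanishes outside $D_a=\{|\xi-t_a|\le\sigma W\}$. Moreover,
$$P(D_a)=O(\sigma),\qquad P(D_a\cap D_{a'})\lesssim\sigma E[W;\,W\ge\lambda^2/2]=O(\sigma\lambda^{-4}).$$
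Together with (5), this gives $E|\zeta_a|=O(\lambda\sigma/\tau)=O(\omega)$ and
$$\|\zeta_a\|_\infty=O(h/\tau),\qquad mE\zeta_a^2=h^2\{1+O(\lambda^{-3})\},\qquad mE\zeta_a\zeta_{a'}=O(h^2\lambda^{-4}).\tag{6}$$

*Step 2: making the quantiles exact.* Given $\xi$, the entries of $Y_a$ are independent, and their conditional variances have expectation of order $\sigma$. Hence $b'\Gamma b\gtrsim\sigma\|b\|^2$ for all $b\in\mathbb R^d$. Also
$$(\mathbf 1'b)Y_{a1}=b'Y_a-\sum_\ell b_\ell(Y_{a\ell}-Y_{a1}),$$
where the last sum has variance $O(\sigma\|b\|^2)$. Therefore
$$b'\Gamma b\gtrsim\sigma\|b\|^2+(\mathbf 1'b)^2.\tag{7}$$
As $\omega=o(\sigma)$, the quadratic forms of $\Gamma$, $\tilde\Gamma$ and $\operatorname{Cov}(V_a)$ agree up to factors $1+o(1)$. In particular, $\tilde\Gamma$ is invertible.

Consider the residual
$$z=E[(1+\zeta_a)Y_a]-p\mathbf 1=EY_a-p\mathbf 1-\tilde\Gamma u/\tau .$$
By (5), both $P_dEY_a$ and $P_d\tilde\Gamma u/\tau$ equal $(\tau/m)\{u+O(\lambda^{-2})\}$. Thus
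$$\|P_dz\|=O\big(\lambda^{-2}\sqrt{\sigma/m}\big),\qquad\|z\|=O(t_a+\omega)=O\big(1/(\lambda\sqrt m)\big).$$
Set $b=\tilde\Gamma^{-1}z$ and $g_a=1+\zeta_a-b'V_a$. Then $Eg_a=1$ and $E(g_aY_a)=p\mathbf 1$. By (7),
$$b'\Gamma b\lesssim b'z\le\|b\|\,\|P_dz\|+|\mathbf 1'b|\,\|z\|\lesssim\frac{(b'\Gamma b)^{1/2}}{\lambda\sqrt m}.$$
It follows that $mE(b'V_a)^2=O(\lambda^{-2})$ and $\|b\|=O(1/(\lambda\tau))$. Hence $\|g_a-1\|_\infty=O(\lambda/\tau)\to0$, and $g_aP$ has quantile vector $x_a$.

The $\chi^2$-divergence of $g_aP$ from $(1+\zeta_a)P$ is $o(1/m)$. So $\prod_jg_a(X_j)$ differs by $o(1)$ in $L^1(P^m)$ from
$$L_a=\prod_{j=1}^m\{1+\zeta_a(X_j)\}.$$

*Step 3: the truncated second moment.* By (6), $EL_aL_{a'}=(1+E\zeta_a\zeta_{a'})^m\to1$.

Let the observations be i.i.d. with $P$-density proportional to $1+\zeta_a$, or to $(1+\zeta_a)(1+\zeta_{a'})$. We use (6) and the expansion $(1+t)\log(1+t)=t+t^2/2+O(|t|^3)$. Under either law, $\log L_a$ is a sum of i.i.d. terms bounded by $O(h/\tau)$, and it has mean $h^2/2+o(1)$ and variance $h^2\{1+o(1)\}$. Under the second law, its covariance with $\log L_{a'}$ is $o(h^2)$.

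Let $\mathcal E_a=\{L_a\le M/\lambda\}$, and note that $\log(M/\lambda)=\lambda^2/2-O(\log\lambda)$. If $y$ is finite, then $\{\log(M/\lambda)-h^2/2\}/h\to y$. The Lindeberg theorem gives
$$E[L_a;\mathcal E_a]\to\Phi(y),\qquad E[L_aL_{a'};\mathcal E_a\cap\mathcal E_{a'}]\to\Phi(y)^2 .$$
If $y=\infty$, then $\{\log(M/\lambda)-h^2/2\}/\lambda\to\infty$, and Chebyshev's inequality gives the same limits.

Thus $\bar L=M^{-1}\sum_aL_a1_{\mathcal E_a}$ satisfies $E\bar L\to\Phi(y)$ and $E\bar L^2\le\lambda^{-1}+\Phi(y)^2+o(1)$. Hence $\bar L\to\Phi(y)$ in $L^2$. Since $M^{-1}\sum_aL_a\ge\bar L$, the lemma follows. ∎

**Lemma 8.** *Let $A$ be the event that every $x\in R(\lambda)$ satisfies*
$$\Big\|\frac{P_dN(x)}\tau-\frac{P_dx}s\Big\|\le\lambda+\lambda^{-1/3},\qquad\max_{\ell\ne r}\Big|\frac{N_{\ell r}(x)}{\tau^2}-1\Big|\le\lambda^{-1/3}.\tag{8}$$
*Then $P^m(A)\to1$. Uniformly over all laws $Q$ with continuous marginals, with $x$ denoting the quantile vector of $Q$,*
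$$Q^m(A)\le\Phi(\lambda-\|P_dx\|/s)+o(1).$$

*Proof.* We first work under $P$. Let $\mathcal X=\{x:\|x\|_\infty\le3\lambda/(f\sqrt m)\}$. By Chebyshev's inequality and monotonicity of the counts, $R(\lambda)\subset\mathcal X$ with probability tending to one. There are $O(\lambda^4e^{\lambda^2/2})$ grid points $t\mathbf 1\in\mathcal X$ with $t\in\omega\mathbb Z$.

*Step 1: grid points.* For a unit vector $b\perp\mathbf 1$, the sum $b'N(t\mathbf 1)$ is centred. Bernstein's inequality and (5) give
$$P^m\{b'N(t\mathbf 1)>\tau(\lambda+\lambda^{-1/2})\}\le\exp\Big\{-\frac{(\lambda+\lambda^{-1/2})^2}{2+O(\lambda^{-3})}\Big\}=O\big(e^{-\lambda^2/2-\sqrt\lambda}\big).$$
Take a $1/\lambda$-net of these unit vectors with $O(\lambda^d)$ elements. For $z\perp\mathbf 1$, the maximum of $b'z$ over the net is at least $(1-\lambda^{-2}/2)\|z\|$. Bernstein's inequality also bounds the probability of $|N_{\ell r}(t\mathbf 1)/\tau^2-1|>1/\lambda$ by $O(e^{-\lambda^2})$. By a union bound, with probability tending to one, all grid points satisfy
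$$\|P_dN(t\mathbf 1)\|/\tau\le\lambda+O(\lambda^{-1/2}),\qquad|N_{\ell r}(t\mathbf 1)/\tau^2-1|\le1/\lambda .$$

*Step 2: nearby points.* For a constant $C$, each $x\in\mathcal X$ with $\operatorname{rg}(x)\le4\lambda s$ has all its coordinates in $[t-C\omega,t+C\omega]$ for some grid point $t\mathbf 1$. Let $\nu$ count the $X_{j\ell}$ in this interval, for a fixed $\ell$. Then $E\nu\asymp\tau^2/\lambda^3\gtrsim\lambda^5$.

Apply Bernstein's inequality to $\nu$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on $\nu$. Outside an event of probability $O(e^{-\lambda^2})$, we have $\nu\le2E\nu$, and the centred count $N_\ell-EN_\ell$ oscillates on the interval by
$$O(\lambda\sqrt{E\nu})=O(\tau\lambda^{-1/2}).$$
These bounds hold for all $t$ and $\ell$ with probability tending to one. They also give $N_{\ell r}(x)-N_{\ell r}(t\mathbf 1)=O(\tau^2\lambda^{-3})$. With Step 1 and (5), this proves (8) for all such $x$.

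*Step 3: remaining points.* Let $x\in\mathcal X$ with $x_\ell-x_r>4\lambda s$. Let $\tilde x$ have $\ell$-th entry $x_r+4\lambda s$ and all other entries $x_r$. We have $N_{\ell r}-N_{r\ell}=N_\ell-N_r$. Monotonicity in $x_\ell$ and (8) at $\tilde x$ therefore give
$$\sqrt{N_{\ell r}(x)}-\sqrt{N_{r\ell}(x)}\ge\frac{N_\ell(\tilde x)-N_r(\tilde x)}{\sqrt{N_{\ell r}(\tilde x)}+\sqrt{N_{r\ell}(\tilde x)}}\ge\frac{4\lambda-\sqrt2(\lambda+1)}{2+o(1)}>\lambda .$$
So $x\notin R(\lambda)$, and $P^m(A)\to1$ follows.

*Step 4: an arbitrary law.* By (3), it suffices to bound the $Q^m$-probability of (8) at the quantile vector $x$ of $Q$. We may assume $P_dx\ne0$, since $\Phi(\lambda)\to1$.

Suppose that $|mp_{\ell r}(x)/\tau^2-1|>2\lambda^{-1/3}$ under $Q$ for some pair. Chebyshev's inequality then bounds the probability of the second part of (8) by $O(\lambda^{2/3}/\tau^2)$.

Otherwise let $b=P_dx/\|P_dx\|$. The sum $b'N(x)$ is centred and has bounded summands. By (2), its variance is $\tau^2\{1+O(\lambda^{-1/3})\}$. The first part of (8) forces
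$$b'N(x)/\tau\ge\|P_dx\|/s-\lambda-\lambda^{-1/3}.$$
The Berry–Esseen theorem, with error $O(1/\tau)$, completes the proof. ∎

## Appendix B: Bootstrap Version of the Variance Estimator

Baumeister et al. (2022) assume consistency of $\hat\Sigma_0^*$ for their recommended estimator. We verify it for normal marginals.

**Lemma 9.** *In model (1), both $\hat\Sigma_0$ and $\hat\Sigma_0^*$ converge in probability to $\Sigma_0=\bigoplus_ip(1-p)(\kappa_if^2)^{-1}I_d$.*

*Proof.* Each entry is a shift-invariant function of one marginal sample and its resample. Let $U_0,U_1,U_2$ be the empirical quantile functions of three independent uniform samples of size $m$. An entry of $\hat\Sigma_0^*$ is distributed as $(n/m)E[V^2\mid U_0,U_1]$, where
$$V=\sqrt m\,\{\Phi^{-1}\circ U_0\circ U_1\circ U_2(p)-\Phi^{-1}\circ U_0\circ U_1(p)\}.$$
Asymptotic equicontinuity of the uniform quantile process gives $V-\sqrt m\{U_2(p)-p\}/f\to0$ in probability.

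Let $D$ be the sum of the three uniform distances of $U_a$ from the identity. If $D$ is below a small constant, then $|V|\lesssim\sqrt mD$. Otherwise $|V|$ is at most $2\sqrt m$ times the largest absolute value in a standard normal sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt mD$ has bounded moments, and the second case has exponentially small probability. Thus fourth moments are bounded, and the convergence above holds in $L^2$.

Hence $E[V^2\mid U_0,U_1]\to p(1-p)/f^2$ in probability. Omitting $U_1$ proves the claim for $\hat\Sigma_0$. ∎

## Appendix C: Proofs

Call $v$ *feasible* if $H(\mu+v)=0$. Adding a multiple of $\mathbf 1$ to any $v_i$ preserves feasibility. The extrema defining $B_n$, $\Delta_n$ and $\Delta_n^\circ$ may therefore be restricted to $v_i\perp\mathbf 1$.

### Proof of Theorem 3

i) Take any sequences $\mu_n$ and $\varphi_n$, and let $v$ attain $B_n(\mu_n)$. Passing to subsequences, assume $\lambda-\|v_i\|/s_i\to y_i\in[-\infty,\infty]$. If some $y_i=-\infty$, then $B_n\to0$ and the claim is trivial.

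Otherwise apply Lemma 7 in each group, choosing the indices $a$ independently and uniformly. For large $n$, every resulting distribution belongs to $\mathcal N_{n,\eta}$ and satisfies $\mathcal H_0$. Let $\bar g_i$ be the averaged likelihood ratio in group $i$. The size is at least
$$E_{\mu_n}\Big[\varphi_n\prod_i\bar g_i\Big]\ge E_{\mu_n}\Big[\varphi_n\prod_i\min\{\bar g_i,\Phi(y_i)\}\Big]=B_n(\mu_n)E_{\mu_n}\varphi_n-o(1).$$

ii) Part i) gives the upper bound on $\beta_n(\mu;\mathcal N_{n,\eta})$. As the classes are nested, it remains to bound $\beta_n(\mu;\mathcal C)$ from below.

Let $A_i$ be the event of Lemma 8 for group $i$, centred at the quantile vector $q_i$ of (1). If a member of $\mathcal C$ has quantile vector $x$ with $Hx=0$, then $v_i=P_d(x_i-q_i)$ defines a feasible $v$. By independence of the groups, this member gives $\bigcap_iA_i$ probability at most $B_n(\mu)+\epsilon_n$. Here $\epsilon_n\to0$ depends neither on the member nor on $\mu$. The test
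$$\varphi=1_{\bigcap_iA_i}\min\Big\{1,\frac\alpha{B_n(\mu)+\epsilon_n}\Big\}$$
therefore has size at most $\alpha$ over $\mathcal C$. Under (1), $\bigcap_iA_i$ has probability tending to one, uniformly in $\mu$. The map $b\mapsto\min\{1,\alpha/b\}$ is Lipschitz, so the claim follows. ∎

### Proof of Proposition 4

The size bound follows from (3) and a union bound over the groups.

For large $n$ we have $R_i(c_\alpha)\subset R_i(\lambda)$. On $A_i$, the second part of (8) shows that every $x_i\in R_i(c_\alpha)$ has $\operatorname{rg}(N(x_i))\le\{2c_\alpha+o(1)\}\tau$. Since $\|P_dz\|\le\sqrt d\operatorname{rg}(z)/2$, the first part of (8) gives
$$\|P_d(x_i-q_i)\|/s_i\le\lambda+c_\alpha\sqrt d+o(1).$$
On $\bigcap_iA_i$, acceptance thus implies $\Delta_n\le\lambda+c_\alpha\sqrt d+o(1)$. This is excluded for large $n$. ∎

### Proof of Theorem 5

We use the representation of $P$ and equation (4), both of which also hold for $\sigma=0$.

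i) Choose a feasible vector and $\gamma>0$ such that, in each group, its component $v\perp\mathbf 1$ satisfies $mf\operatorname{rg}(v)\le(1/2-\gamma)\log n$. Put
$$M=\lfloor\sqrt n/\log^3n\rfloor,\qquad x_a=v+a\,n^{-1}(\log n)^2\,\mathbf 1,\quad a\le M.$$
Let $O_a^-=\{X_\ell<x_{a\ell}-n^{-2}\text{ for all }\ell\}$ and $O_a^+=\{X_\ell>x_{a\ell}+n^{-2}\text{ for all }\ell\}$. Let $D_a$ be the complement of their union. The law
$$Q_a=(1-n^{-2})\{pP(\cdot\mid O_a^-)+(1-p)P(\cdot\mid O_a^+)\}+n^{-2}N_d(x_a-\Phi^{-1}(p)\mathbf 1,I_d)$$
has quantile vector $x_a$. Its marginal densities are continuous and positive near the quantiles.

Given $\varepsilon$, the event $D_a$ confines $\xi$ to an interval of length $\operatorname{rg}(v-\sigma\varepsilon)+2n^{-2}$. Integrating as in (4) gives
$$mP(D_a)\le(1/2-\gamma+o(1))\log n .$$
Also $P(O_a^-\mid D_a^c)=p+O(n^{-1/2}/\log n)$. Comparing the two mixing weights in Hellinger distance shows that $Q_a^m$ and $P(\cdot\mid D_a^c)^m$ have total variation distance $o(1)$, uniformly in $a$.

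Let $L_a$ be the likelihood ratio of $P(\cdot\mid D_a^c)^m$ with respect to $P^m$. Then
$$EL_a^2=P(D_a^c)^{-m}\le n^{1/2-\gamma+o(1)}=o(M).$$
For $a\ne a'$ and large $n$, the event $D_a\cap D_{a'}$ forces $\operatorname{rg}(\varepsilon)\ge\log n$, which has probability $o(1/n)$. Hence
$$EL_aL_{a'}\le\{1+2P(D_a\cap D_{a'})\}^m\to1 .$$
It follows that $M^{-1}\sum_aL_a\to1$ in $L^2$.

Taking products over the groups, model (1) is within $o(1)$ in total variation of a mixture of null distributions from $\mathcal R$. Thus $\beta_n\le\alpha+o(1)$. The constant test gives $\beta_n\ge\alpha$.

ii) Fix $\gamma>0$ and define $\delta$ by $mf\delta=(1/2+2\gamma)\log n$. With probability tending to one, all $x\in R(c_\alpha)$ have $\|x\|_\infty\le\log n/\sqrt n$.

Fix $\ell\ne r$. For $t\in n^{-1}\mathbb Z$ with $|t|\le\log n/\sqrt n$, evaluate the counts at $x_r=t$ and $x_\ell=t+\delta$. By (4), the binomial variables $N_{\ell r}$ and $N_{r\ell}$ have means $(1/2+2\gamma+o(1))\log n$ and $o(\log n)$. For a sufficiently small fixed $\epsilon>0$, Chernoff's bounds give
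$$P^m(N_{\ell r}\le4\epsilon\log n)\le n^{-1/2-\gamma},\qquad P^m(N_{r\ell}\ge\epsilon\log n)\le n^{-1}.$$
There are $O(\sqrt n\log n)$ values of $t$. With probability tending to one, all of them therefore satisfy $\sqrt{N_{\ell r}}-\sqrt{N_{r\ell}}\ge\sqrt{\epsilon\log n}>c_\alpha$.

This difference increases in $x_\ell$ and decreases in $x_r$. So every $x\in R(c_\alpha)$ has $\operatorname{rg}(x)\le\delta+1/n$. On this event for all groups, acceptance implies $\Delta_n^\circ\le1+4\gamma+o(1)$. Choosing $\gamma$ small proves the claim. ∎

### Proof of Theorem 6

*Step 1: a joint limit.* Fix one group with $q=0$. Let $w_j^0=1$, and let $w^1,w^2$ be two independent multinomial bootstrap weight vectors. For $a=0,1,2$, let $N_\ell^a(y)=\sum_jw_j^a1\{X_{j\ell}\le y\}$, and let $\hat q_\ell^a$ be the corresponding quantile. Thus $\hat q_\ell^a\le y$ if and only if $N_\ell^a(y)\ge mp$.

Let $\mathcal G$ be generated by the $\xi_j$ and the weights. Given $\mathcal G$, the triples $(\hat q_\ell^0,\hat q_\ell^1,\hat q_\ell^2)$ are i.i.d. over $\ell$. Put
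$$\bar N^a(y)=E[N^a_\ell(y)\mid\mathcal G]=\sum_jw_j^a\,\Phi\Big(\frac{y-\xi_j}\sigma\Big),$$
and let $\theta^a$ solve $\bar N^a(\theta^a)=mp$.

The function $K(z)=\sqrt\pi E(\sqrt2Z-|z|)_+$ is Lipschitz, equals one at zero, and decreases strictly to zero in $|z|$. Let $c_{11}=c_{22}=2$, and $c_{ab}=1$ otherwise. Uniformly in $|y|,|y'|\le n^{-1/3}$,
$$\begin{gathered}(\bar N^a)'(y)=mf\{1+o_P(1)\},\\ \operatorname{Cov}\big(N_\ell^a(y),N_\ell^b(y')\mid\mathcal G\big)=\tau^2\Big\{c_{ab}K\Big(\frac{y-y'}\sigma\Big)+o_P(1)\Big\}.\end{gathered}\tag{9}$$

To see this, note that $m^{-1}\sum_jw_j^aw_j^b\to c_{ab}$ in probability. With probability tending to one, all weights are at most $\log n$. For $y\le y'$, the covariance equals
$$\sum_jw_j^aw_j^b\,\Phi\Big(\frac{y-\xi_j}\sigma\Big)\Big\{1-\Phi\Big(\frac{y'-\xi_j}\sigma\Big)\Big\}.$$
By (4), its mean given the weights has the form claimed in (9). The mean of $(\bar N^a)'(y)$ is $m$ times the marginal density at $y$.

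Given the weights, the covariance and $\sigma(\bar N^a)'$ are sums of independent terms in $[0,\log^2n]$ with total mean $O(n\sigma)$. Since $n\sigma\ge\log^4n$, Bernstein's inequality bounds the probability of a deviation $\epsilon n\sigma$ by $2\exp(-c\epsilon^2\log^2n)$. Both sums are $O(n^2)$-Lipschitz. A union bound over a grid of mesh $n^{-3}$ proves (9).

We have $\bar N^0(0)-mp=O_P(\sqrt n)$. Given the $\xi_j$, the differences $\bar N^a(0)-\bar N^0(0)$, $a=1,2$, are independent centred sums of $m$ bounded i.i.d. terms. The variance of a term tends to $p(1-p)$ in probability. By (9),
$$\theta^a=-\{\bar N^a(0)-mp\}/(mf)+o_P(n^{-1/2}).$$
Hence $\sqrt n(\theta^a-\theta^b)$ has a nondegenerate normal limit for $a\ne b$.

For fixed $z^a$ and $y^a=\theta^a+sz^a$, the event $\hat q_\ell^a\le y^a$ can be written as
$$\{N_\ell^a(y^a)-\bar N^a(y^a)\}/\tau\ge-z^a+o_P(1),$$
with a $\mathcal G$-measurable remainder. The summands are bounded by $\log n/\tau\to0$, and $s/\sigma\to0$. We apply the Lindeberg theorem conditionally on $\mathcal G$. The triples $((\hat q_\ell^a-\theta^a)/s)_{a=0,1,2}$ are asymptotically independent over $\ell$ and centred normal, with covariances
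$$c_{ab}K\big((\theta^a-\theta^b)/\sigma\big).\tag{10}$$

*Step 2: the three laws.* The matrix $T$ annihilates the centring terms $\theta^a\mathbf 1$ of all groups. Taking $a=0$ proves i).

We use a standard criterion (Bücher and Kojadinovic, 2019). If two conditionally i.i.d. copies converge jointly to independent copies of a law, then their conditional law converges to that law.

If $n\sigma^2\to\infty$, then (10) tends to $(c_{ab})$. This is the covariance matrix of $(Z_0,Z_0+Z_1,Z_0+Z_2)$ for independent standard normal $Z_a$. The criterion gives bootstrap consistency.

If $n\sigma^2\to0$, then (10) tends to $\operatorname{diag}(1,2,2)$. The criterion gives the conditional limit in iii).

Suppose $n\sigma^2$ has a finite limit along a subsequence. In group $i$, $K((\theta^1-\theta^0)/\sigma)$ then converges in law to a variable $K_i$ with $K_i<1$ almost surely. The unconditional limit of $T(\hat q^*-\hat q)/\bar s$ is $T\tilde G$, where $\tilde G_i=\sqrt{3-2K_i}\,G_i$ and the $K_i$ are independent of $G$. Since $E\|T\tilde G\|^2>E\|TG\|^2$, the bootstrap is inconsistent.

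*Step 3: the test.* By Lemma 9 and constancy of the rank, $(T\hat\Sigma_0T)^+$ and $(T\hat\Sigma_0^*T)^+$ converge in probability to $\Lambda=(T\Sigma_0T)^+$. This matrix is positive definite on the range of $T$. In case ii), under $\mathcal H_0$, the statistics $S_n/(n\bar s^2)$ and $S_n^*/(n\bar s^2)$ have the same continuous limit law, the latter conditionally. The rejection probability therefore tends to $\alpha$.

In case iii), write $y_n=T(\hat q-q)/\bar s$ and $W_n=T(\hat q^*-q)/\bar s$. Under $\mathcal H_0$,
$$\frac{S_n^*-S_n}{n\bar s^2}=W_n'\Lambda W_n-2W_n'\Lambda y_n+o_P(1).$$
The conditional limit of $W_n$ is symmetric and has a density on the range of $T$. The convergence is therefore uniform over half-spaces, and $P^*(W_n'\Lambda y_n\le0)\ge1/2-o_P(1)$. The limit of $W_n'\Lambda W_n$ is almost surely positive. Consequently $P^*(S_n^*>S_n)\ge1/2-o_P(1)$. Rejection requires this probability to be at most $\alpha<1/2$, so $E_{\mu_n}\varphi_n^*\to0$.

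Finally, choose $\mu_n$ in the range of $T$ with $\|\mu_n\|=\bar s\sqrt\lambda$. Then $S_n/(n\bar s^2)\to\infty$ in probability, while $S_n^*/(n\bar s^2)$ remains tight. Thus $E_{\mu_n}\varphi_n^*\to1$. The feasible choice $v=-\mu_n$ shows that $B_n(\mu_n)\to1$. By Theorem 3 i), the size of $\varphi_n^*$ over $\mathcal N_{n,\eta}$ tends to one. ∎
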